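# THE RATE OF THE HIGGINS-POLAK ALGORITHM AT A POINT OF POSITIVE CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Higgins-Polak algorithm minimizes a pseudo-convex function on a convex compact subset of $\mathbb R^n$ while storing a single simplex. Its asymptotic rate is studied at a solution near which the cost and the boundary of the set are $C^2$, the gradient is nonzero, and the boundary has positive curvature. Let $\kappa\ge2$ bound the ratio of the curvature of the level surface to that of the boundary. For implementations in which the cost does not increase along the inner moves, the error is eventually halved every $O((\log\kappa)^{n-2})$ iterations, with a constant depending only on $n$. The guard step alone guarantees $O(\kappa)$. For every $n\ge3$ and all large $\kappa$ the new bound is sharp up to a factor depending on $n$. It is attained on a paraboloid from a suitable initial simplex, and from a single initial point if the cost is altered away from the solution.

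## KEY WORDS

Rate of convergence, Simplicial decomposition, GJK algorithm, Circumcenters.

## 1. INTRODUCTION

Consider the problem

$$\mathbf P:\quad \min_{x\in C}f(x),\tag{1.1}$$

where $C\subset\mathbb R^n$ is convex, compact and accessible through its support function, and $f(\cdot)$ is continuously differentiable and pseudo-convex. The algorithm of Higgins and Polak [1] maintains a simplex of contact points of $C$. A *guard step* makes each iteration at least as good as a Frank-Wolfe iteration [2]. In [1] the algorithm is tested on a very flat paraboloid, where it converges linearly and much faster than the Frank-Wolfe algorithm. The guard step cannot account for this difference. We therefore ask what the simplex gains on a curved set: *how does the rate deteriorate as the boundary becomes flat?*

Flatness is measured by the ratio $\kappa$ of the curvature of the level surface of $f(\cdot)$ to that of the boundary at the solution. In the test of [1], $\kappa=1000$. When $f(\cdot)$ is the squared distance from a point, $\kappa$ is the largest radius of curvature divided by the distance. It is thus large for bodies which nearly touch.

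We first review what is known. The algorithm descends from the finite methods of von Hohenbalken [3] and Wolfe [4], and its framework includes the GJK algorithm [5]. In [6], Levitin and Polyak show that Frank-Wolfe steps converge linearly on strongly convex sets when the gradient does not vanish. Applied to the guard step, this argument halves the error in $O(\kappa)$ iterations, and we know of no better bound for the algorithm. For Wolfe's method on polytopes, [7] gives an $O(1/k)$ rate, [8] a linear rate which depends on the polytope, and [9] examples which are exponential in the dimension. Dimension-free rates on strongly convex sets, without a lower bound on the gradient, are obtained in [10,11,12]; these are sublinear. In [13], Halbey, Welzel and Pokutta obtain logarithmic complexity for convex costs in fixed dimension by means of different, cutting-plane, methods. Our lower bound accordingly concerns the algorithm, not the problem.

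In this paper we show that, under the assumptions in Definitions 2.2 and 2.3, the worst-case asymptotic number of iterations per halving has order $(\log\kappa)^{n-2}$. It is bounded independently of curvature in the plane, and in no higher dimension. The proofs use the classical correspondence between spheres and plane sections of a paraboloid [14], under which the algorithm exchanges a vertex of a simplex for its circumcenter. Kanda and Koizumi [15] study the iteration in which the oldest vertex is always exchanged. Here the cost decides which vertex leaves, and the slow runs are those in which old vertices stay.

## 2. PRELIMINARIES

Let $n\ge2$ and $d\triangleq n-1$. Points of $\mathbb R^n$ are written $x=(\xi^0,\xi)$ with $\xi\in\mathbb R^d$. The symbols *co*, *aff* and *ri* denote convex hull, affine hull and relative interior.

**Definition 2.1:** A pair $(x,B)$ is a *corral* (cf. [4]) if $B\subset C$ is affinely independent, $x\in ri\ co\ B$, and $x$ minimizes $f(\cdot)$ on $co\ B$. ■

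A corral satisfies

$$\langle\nabla f(x),v-x\rangle=0\quad\text{for all }v\in B.\tag{2.1}$$

Hence $|B|\le n$ whenever $\nabla f(x)\ne0$. The following is Algorithm 4.1 of [1], except that there $B_0=\{x_0\}$.

**Algorithm 2.1**

*Data:* A corral $(x_0,B_0)$. Set $k=0$.

*Step 1:* Select $t_k\in\arg\min_{t\in C}\langle\nabla f(x_k),t\rangle$. If $\langle\nabla f(x_k),t_k-x_k\rangle=0$, stop.

*Step 2:* Compute a corral $(x_{k+1},B_{k+1})$ with $B_{k+1}\subset B_k\cup\{t_k\}$ and $f(x_{k+1})\le\min_{\zeta\in[x_k,t_k]}f(\zeta)$.

*Step 3:* Increase $k$ by one and return to Step 1. ■

By [1, Theorem 3.4], in every infinite run the distance from $x_k$ to the solution set tends to zero.

**Definition 2.2:** A run is *monotone* if each $x_k$ is joined to $x_{k+1}$ by a path in $C$, consisting of at most $n+2$ segments, along which $f(\cdot)$ is nonincreasing. ■

Step 2 can always be performed by minimizing $f(\cdot)$ on $co(B_k\cup\{t_k\})$, as in [5]. We call this *exact minimization*. It gives a monotone run, because level sets are convex.

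Subprocedure 4.1 of [1] traverses one segment for the guard step, at most $n$ segments ending in the removal of a point, and one final segment. Each leads toward a minimizer, unless $f(\cdot)$ has no minimizer on the current affine hull. Its runs are therefore monotone provided that in this exceptional case it also follows a nonincreasing segment. The implementation in [1, Section 5] does so.

**Definition 2.3:** A solution $\hat x$ is *regular* if $\nabla f(\hat x)\neq0$, $f(\cdot)$ is $C^2$ near $\hat x$, and the boundary of $C$ near $\hat x$ is a $C^2$ hypersurface with positive definite second fundamental form. ■

At a regular solution, an affine change of variables and the subtraction of a constant give $\hat x=0$, $f(0)=0$ and $\nabla f(0)=(1,0)$. We may also arrange that $C$ is locally $\{\xi^0\ge\phi(\xi)\}$, with $\phi(0)=0$, $\nabla\phi(0)=0$ and $\nabla^2\phi(0)=2I$. Define

$$Q\triangleq\tfrac12\nabla^2_{\xi}f(0),\qquad\kappa\triangleq\max\{2,\|Q\|\}.\tag{2.2}$$

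Pseudo-convexity gives $f(0,\xi)\ge0$, so $Q$ is positive semidefinite. Its norm is the largest ratio of the normal curvatures of the level surface and the boundary in a common tangent direction.

Write $\|\xi\|_Q^2\triangleq\langle\xi,Q\xi\rangle$. Discarding higher order terms leads to

$$\mathbf P_Q:\quad\min\{f_Q(x)\triangleq\xi^0+\|\xi\|_Q^2\ \mid\ |\xi|^2\le\xi^0\le1\}.\tag{2.3}$$

Up to translation and scaling, the test problem (5.25) of [1] is $\mathbf P_Q$ with $Q=\mathrm{diag}(10,1000)$. We call $(|v|^2,v)$ the *lift* of $v\in\mathbb R^d$.

## 3. ALGORITHM MODEL

A model is analyzed which contains the monotone runs for $\mathbf P_Q$ near the solution, as well as their limits. Let $Q$ be positive semidefinite and let $\kappa$ be as in (2.2). In this section all constants, including those in $O(\cdot)$, depend only on $n$.

**Definition 3.1:** For $0\le k\le N$, let $V_k$ be a family of at most $n$ labelled points of $\mathbb R^d$, with weights $\lambda_k(v)\ge0$ of sum one. Put

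$$\xi_k\triangleq\sum_{v\in V_k}\lambda_k(v)v,\qquad c_k\triangleq-Q\xi_k,\qquad h_k\triangleq\sum_{v\in V_k}\lambda_k(v)|v|^2+\|\xi_k\|_Q^2 .$$

The sequence is a *chain* if all $h_k>0$ and:

(i) All points of $V_k$ have the same squared distance $g_k$ from $c_k$.

(ii) $V_{k+1}\subset V_k\cup\{c_k\}$, where $c_k$ receives a new label.

(iii) $h_k-h_{k+1}\ge h_k/(4\kappa)$.

(iv) $\|\xi_{k+1}-\xi_k\|_Q^2\le(n+2)(h_k-h_{k+1})$. ■

Set operations refer to labels. Thus a point which is removed never returns, and $V_a\cap V_b\subset V_k$ for $a\le k\le b$. We write $\lambda_k(W)$ for the total weight of $W\subset V_k$.

**Proposition 3.1:** Condition (i) implies that, for all $k$ and $l$,

$$h_k\le g_k\le2\kappa h_k,\tag{3.1}$$

$$\sum_{v\in V_l}\lambda_l(v)\,(g_k-|v-c_k|^2)=h_k-h_l+\|\xi_k-\xi_l\|_Q^2 .\tag{3.2}$$

In particular, if $P\subset V_k\cap V_l$, then

$$h_k-h_l+\|\xi_k-\xi_l\|_Q^2\le\lambda_l(V_l\setminus P)\,g_k.\tag{3.3}$$

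**Proof:** Expanding the squares gives

$$\sum_{v\in V_l}\lambda_l(v)|v-c_k|^2=h_l-\|\xi_l\|_Q^2+2\langle Q\xi_k,\xi_l\rangle+|c_k|^2 .$$

For $l=k$ this reads $g_k=h_k+\|\xi_k\|_Q^2+|c_k|^2$. Since $|c_k|^2\le\kappa\|\xi_k\|_Q^2\le\kappa h_k$, we obtain (3.1). Subtracting the two identities gives (3.2), to which the points of $P$ contribute nothing. ■

For $a\le b$ define

$$\Delta[a,b]\triangleq h_a-h_b,\qquad\gamma[a,b]\triangleq\min_{a\le k\le b}g_k,\qquad S[a,b]\triangleq\sum_{a\le k<b,\ c_k\in V_b}\lambda_b(c_k)g_k .$$

The last sum runs over $V_b\setminus V_a$, so that

$$\lambda_b(V_b\setminus V_a)\,\gamma[a,b]\le S[a,b].\tag{3.4}$$

The next result shows that new points cannot acquire weight without lowering the cost, however many iterations are spent.

**Proposition 3.2:** There is a constant $A$ such that, in every chain and for all $a\le b$,

$$\|\xi_a-\xi_b\|_Q^2\le A\Delta[a,b],\qquad S[a,b]\le A\Delta[a,b].\tag{3.5}$$

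**Proof:** Let $V_b\setminus V_a=\{c_{k_1},\dots,c_{k_m}\}$ with $k_1<\dots<k_m$, and put $w_i\triangleq\lambda_b(c_{k_i})g_{k_i}$. Apply (3.2) with $k=k_i$ and $l=b$. Points older than $c_{k_i}$ lie in $V_{k_i}$ and contribute zero, while $c_{k_i}$ contributes $w_i$. If $j>i$, then $c_{k_i}\in V_{k_j}$, so $|c_{k_j}-c_{k_i}|^2=g_{k_j}$ and $c_{k_j}$ contributes at least $-w_j$. Hence

$$w_i\le\sum_{j>i}w_j+\Delta[a,b]+\|\xi_{k_i}-\xi_b\|_Q^2 ,$$

and therefore

$$S[a,b]\le2^n\Big(\Delta[a,b]+\max_{a\le k\le b}\|\xi_k-\xi_b\|_Q^2\Big).\tag{3.6}$$

It remains to prove the first inequality of (3.5). We use downward induction on $p\triangleq|V_a\cap V_b|$, the case $p>n$ being vacuous. Let $a<b$, $P\triangleq V_a\cap V_b$ and $\Delta\triangleq\Delta[a,b]$. Let $b'>a$ be the least index with $V_a\cap V_{b'}=P$, and let $a'<b$ be the greatest index with $V_{a'}\cap V_b=P$.

Each of the intervals $[a,b'-1]$ and $[a'+1,b]$ either is a single index or has more than $p$ points common to all its families. By induction and (iv), $\|\xi_k-\xi_l\|_Q^2=O(\Delta)$ whenever $k,l$ both lie in $[a,b']$ or both lie in $[a',b]$. By (3.6), $S=O(\Delta)$ on both intervals.

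Name these two intervals $J$ and $J'$ so that $\gamma(J)\le\gamma(J')$. Let $k\in J$ attain $\gamma(J)$, and let $l$ be the right endpoint of $J'$. Then (3.3) and (3.4) give

$$\|\xi_k-\xi_l\|_Q^2\le\Delta+\lambda_l(V_l\setminus P)\,\gamma(J')\le\Delta+S(J')=O(\Delta).$$

One interval contains $a$ and the other contains $b$. The triangle inequality completes the induction. ■

**Proposition 3.3:** There is a constant $A'$ with the following property. Let $p\le q\le n$. Suppose that in a chain $h_b\ge h_a/2$, $|V_a\cap V_b|\ge p$, and $|V_k|\le q$ for $a\le k\le b$. Then

$$b-a+1\le(A'\log\kappa)^{q-p}.$$

**Proof:** If $p=q$, then $V_a=V_b$, and (3.2) and (iii) force $a=b$. Proceed by downward induction on $p$. We may assume that $P\triangleq V_a\cap V_b$ has exactly $p$ points.

Put $a_0\triangleq a$, and let $a_i$ be the least index in $(a_{i-1},b]$ with $V_{a_{i-1}}\cap V_{a_i}=P$, for as long as one exists. Let $a_m$ be the last. Each of the $m+1$ intervals $[a_{i-1},a_i-1]$ and $[a_m,b]$ is a single index or has more than $p$ common points. It therefore suffices to show that $m=O(\log\kappa)$.

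Scale the chain so that $h_a=1$, and write $\Delta_i,\gamma_i$ for the values of $\Delta,\gamma$ on $[a_{i-1},a_i]$. By (iii) and (3.1), $1/(8\kappa)\le\Delta_i\le1$ and $1/2\le\gamma_i\le2\kappa$. For $j\ge2$ define

$$\Psi_j\triangleq\max_{1\le i<j}\frac{\Delta_{i+1}+\dots+\Delta_j}{\gamma_i},\qquad G_j\triangleq\min_{i\le j}\gamma_i .$$

Apply (3.3) with $l=a_j$ and with $k$ attaining $\gamma_i$. Together with (3.4) and (3.5), this gives

$$\Psi_j\le\lambda_{a_j}(V_{a_j}\setminus P)\le A\Delta_j/\gamma_j.\tag{3.7}$$

The sequence $\Psi_j$ is nondecreasing and $G_j$ is nonincreasing. Let $L\triangleq\lceil4A\rceil$, and suppose that $G_{j+L}>G_j/2$. By (3.7), each of $\Delta_{j+1},\dots,\Delta_{j+L}$ is at least $G_j\Psi_j/(2A)$. Choosing $i\le j$ with $\gamma_i=G_j$, we find that $\Psi_{j+L}\ge2\Psi_j$.

In every case, then, $\Psi_j/G_j$ at least doubles when $j$ increases by $L$. This ratio lies between $1/(32\kappa^3)$ and $4$, so $m=O(\log\kappa)$. ■

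Proposition 3.3 by itself gives the exponent $n$. The following result removes two logarithms.

**Proposition 3.4:** Let $a\le b$ be indices of a chain. Suppose that $V_a\cap V_b=\emptyset$, or that $|V_a\cap V_b|=1$ and $|V_b|=n$. Then $h_b=O(\Delta[a,b])$.

**Proof:** In the first case $h_b\le\gamma[a,b]\le S[a,b]$, and (3.5) applies.

In the second case write $V_b=\{v_0,\dots,v_d\}$, where $v_0\in V_a$ and $v_i=c_{k_i}$ with $a\le k_1<\dots<k_d<b$. Put $\hat g_j\triangleq g_{k_j}$. Then $|v_j-v_i|^2=\hat g_j$ for $0\le i<j$, and the triangle inequality gives $\hat g_i\le4\hat g_j$ for $1\le i<j$. Since $v_0$ and $v_j$ are equidistant from $c_b$,

$$2\langle v_i-c_b,v_j-v_0\rangle=|v_i-v_0|^2-|v_i-v_j|^2 .$$

For $i,j\ge1$ the right side is $0$ if $j<i$, is $\hat g_j$ if $j=i$, and is $\hat g_i-\hat g_j$ if $j>i$. Consequently $v_1-c_b,\dots,v_d-c_b$ is a basis of $\mathbb R^d$. Write $v_0-c_b=\sum_i\beta_i(v_i-c_b)$. Taking inner products with $2(v_j-v_0)$ yields

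$$-\hat g_j=\beta_j\hat g_j+\sum_{i<j}\beta_i(\hat g_i-\hat g_j).$$

Thus $|\beta_j|\le1+3\sum_{i<j}|\beta_i|$, and all $\beta_j$ are $O(1)$. Next,

$$S[a,b]=\sum_{v\in V_b}\lambda_b(v)|v-v_0|^2=h_b+\|\xi_b\|_Q^2+|v_0|^2-2\langle v_0-c_b,\xi_b\rangle .$$

Using (3.5) and $\|\xi_b\|^2_Q\le h_b$, we conclude that

$$h_b\le S[a,b]+2\sum_i\beta_i\langle Q(\xi_b-\xi_{k_i}),\xi_b\rangle\le A\Delta[a,b]+O\big(\sqrt{h_b\Delta[a,b]}\big),$$

which implies the result. ■

**Theorem 3.5:** There are constants $\delta\in(0,1/2)$ and $K_0$ such that every chain with $h_N\ge(1-\delta)h_0$ has $N<K_0(\log\kappa)^{n-2}$.

**Proof:** We have $\Delta[0,k]\le2\delta h_k$ for all $k$. If $\delta$ is small enough, neither hypothesis of Proposition 3.4 can hold on any interval $[0,k]$.

The indices with $|V_0\cap V_k|\ge2$ form an initial interval, to which Proposition 3.3 applies with $(p,q)=(2,n)$. At all the remaining indices, $|V_0\cap V_k|=1$ and $|V_k|\le n-1$. There Proposition 3.3 applies with $(p,q)=(1,n-1)$. ■

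## 4. ACTUAL ALGORITHM

The model is now applied to Algorithm 2.1, first on the paraboloid and then in general.

**Proposition 4.1:** Consider a monotone run for $\mathbf P_Q$ in which $B_0$ consists of lifts, $f_Q(x_0)\le1/\kappa$ and $f_Q(x_N)>0$. The projections of $B_0,\dots,B_N$ on $\mathbb R^d$, weighted by the barycentric coordinates of the $x_k$, form a chain with $h_k=f_Q(x_k)$.

**Proof:** The gradient at $x_k$ is $(1,-2c_k)$. Its inner product with the lift of $v$ is $|v-c_k|^2-|c_k|^2$. Since $|c_k|^2\le\kappa f_Q(x_k)\le1$, the point $t_k$ is the lift of $c_k$. This gives (ii), and (2.1) gives (i).

By (i), $|c_k-\xi_k|^2\le g_k$, so that

$$f_Q((1-\alpha)x_k+\alpha t_k)=h_k-\alpha g_k+\alpha^2\|c_k-\xi_k\|_Q^2\le h_k-\alpha g_k+\alpha^2\kappa g_k .$$

The guard step, with $\alpha=1/(2\kappa)$, and (3.1) give (iii).

If $f_Q(\cdot)$ is nonincreasing along the segment from $x$ to $x'$, then $\langle\nabla f_Q(x'),x-x'\rangle\ge0$. Hence $\|\xi-\xi'\|_Q^2\le f_Q(x)-f_Q(x')$. The Cauchy-Schwarz inequality, applied to at most $n+2$ segments, gives (iv). ■

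Thus on $\mathbf P_Q$ such a run reduces the error by a factor $\varepsilon\le1/2$ within $O((\log\kappa)^{n-2}\log(1/\varepsilon))$ iterations, counted from the start.

**Theorem 4.2:** For each $n\ge2$ there is a constant $K$, depending only on $n$, with the following property. Suppose that **P** has a regular solution $\hat x$, and put $N\triangleq\lceil K(\log\kappa)^{n-2}\rceil$. Then every infinite monotone run of Algorithm 2.1 satisfies, for all sufficiently large $k$,

$$f(x_{k+N})-f(\hat x)\le\tfrac12\big(f(x_k)-f(\hat x)\big).\tag{4.1}$$

**Proof:** Use the coordinates of Section 2. The origin is the only point of $C$ with $\xi^0\le0$. Thus $f(\cdot)$ initially increases along every segment from $0$ into $C$, and convexity of the level sets shows that $0$ is the only solution. Hence $x_k\to0$.

Every $v\in B_k\cup\{t_k\}$ satisfies

$$\langle\nabla f(x_k),v-x_k\rangle\le0.\tag{4.2}$$

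Accumulation points of such $v$ have $\xi^0\le0$, so these sets shrink to the origin. Since $0\notin B_0$, they eventually consist of contact points, and lie on the graph of $\phi$. Near the origin, points of $C$ satisfy $|\xi|^2\le2\xi^0$ and $f(x)\ge\xi^0/2$.

Let $N_0\triangleq\lceil K_0(\log\kappa)^{n-2}\rceil$. To obtain a contradiction, suppose that $f(x_{a+N_0})>(1-\delta)f(x_a)$ for infinitely many $a$. Put $\varepsilon^2\triangleq f(x_a)$. In the following estimates $a\to\infty$ with the problem fixed.

Points of $C$ with cost at most $\varepsilon^2$ have $\xi^0=O(\varepsilon^2)$ and $\xi=O(\varepsilon)$. At these points

$$\nabla f(x)=\big(1+o(1),\ 2Q\xi+o(\varepsilon)\big).$$

Let $a\le k\le a+N_0$. For $v=(\phi(\eta),\eta)\in B_k\cup\{t_k\}$, (4.2) gives $|\eta|^2=O(\varepsilon|\eta|+\varepsilon^2)$. Therefore $\eta=O(\varepsilon)$ and $\phi(\eta)=|\eta|^2+o(\varepsilon^2)$. For $v=t_k$, the vector $(1,-\nabla\phi(\eta))$ is parallel to $\nabla f(x_k)$, so $\eta=-Q\xi_k+o(\varepsilon)$.

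Apply the map $(\xi^0,\xi)\mapsto(\xi^0/\varepsilon^2,\xi/\varepsilon)$ and divide the cost by $\varepsilon^2$. The rescaled costs converge to $f_Q(\cdot)$, together with their gradients, uniformly on bounded sets. Pass to a subsequence of the indices $a$ along which the pattern of insertions and removals is constant, and along which the vertices, contact points, weights and corners of the monotone paths converge.

In the limit the vertices are lifts and the contact points are the lifts of the $c_k$. Moreover (2.1), the guard inequality and monotonicity along the paths hold for $f_Q(\cdot)$. These facts imply (i)-(iv), as in Proposition 4.1. Definition 3.1 permits vanishing weights and coincident points, so the limit is a chain with $h_0=1$ and $h_{N_0}\ge1-\delta$. This contradicts Theorem 3.5.

Hence $f(x_{k+N_0})\le(1-\delta)f(x_k)$ for all large $k$. Applying this $\lceil1/\delta\rceil$ times gives (4.1). ■

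## 5. SHARPNESS

The mechanism of slow convergence can be seen when $n=3$. Take an isosceles triangle with apex angle $\pi-\varepsilon$, where $\varepsilon=\pi/(2^m+1)$. Exchanging a base vertex for the circumcenter gives an isosceles triangle with apex angle $\varepsilon$. Each exchange of the apex for the circumcenter then doubles this angle. After $m+1$ exchanges the original shape reappears, about half as large, on a leg of the original triangle. These are the nested triangles of a Koch curve, the classical one when $m=1$.

In higher dimensions $n-2$ such loops can be nested. This is the content of the next proposition, which is proved in the Appendix.

**Proposition 5.1:** Let $d\ge2$. There is a constant $D$, depending only on $d$, such that for all sufficiently small $\sigma>0$ there are $d$-simplices $\Sigma_0,\Sigma_1,\dots$ in $\mathbb R^d$ and numbers $r_k$ satisfying:

(i) $\Sigma_{k+1}$ is obtained from $\Sigma_k$ by exchanging a vertex for the circumcenter.

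(ii) $\Sigma_k$ contains the ball of radius $\sigma^Dr_k$ about the origin, and has circumradius $R_k\le\sigma^{-D}r_k$.

(iii) $r_0=1$, $\ r_k/2\le r_{k+1}\le r_k$, and $r_k\ge2^{-1-Dk/(\log(1/\sigma))^{d-1}}$. ■

**Theorem 5.2:** Let $n\ge3$. There is a constant $K'$, depending only on $n$, such that the following hold for all sufficiently large $\kappa$, with $Q=\kappa I$.

(a) Problem $\mathbf P_Q$ has a corral from which Algorithm 2.1 has exactly one run. This run is infinite and monotone, and

$$f_Q(x_k)\ge\kappa^{-1}\,2^{-K'k/(\log\kappa)^{n-2}}f_Q(x_0)\quad\text{for all }k.\tag{5.1}$$

(b) There is a convex $C^\infty$ cost on the same set, equal to $f_Q(\cdot)$ near the solution, for which a run with exact minimization starts from a single point and, after $n-1$ iterations, coincides with a tail of the run in (a).

**Proof:** (a) Apply Proposition 5.1 with $\sigma\triangleq\kappa^{-1/(5D)}$. For large $\kappa$ we have $R_k/\sqrt\kappa<\sigma^Dr_k/2$. Consequently,

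$$\kappa|\xi|^2\le R_k^2\ \text{ implies that $\xi$ is interior to both $\Sigma_k$ and $\Sigma_{k+1}$.}\tag{5.2}$$

Scale all the simplices by a common factor so that they lie in the unit ball. This preserves (5.2).

Let $B_k$ consist of the lifts of the vertices of $\Sigma_k$, and let $c_k$ be its circumcenter. Since $|c_k|\le R_k$, the point $\xi_k\triangleq-c_k/\kappa$ is interior to $\Sigma_k$. Let $x_k$ be the point of $co\ B_k$ above $\xi_k$. The gradient $(1,-2c_k)$ is orthogonal to $aff\ B_k$, so $(x_k,B_k)$ is a corral. Its only contact point $t_k$ is the lift of $c_k$.

By (3.1), $f_Q(x_k)\le R_k^2$. Also, $f_Q(x_k)$ is at least the smallest squared norm of a vertex of $\Sigma_k$. Hence $f_Q(x_k)/f_Q(x_0)\ge\sigma^{4D}r_k^2$, which gives (5.1).

Now let $(x,B)$ be any outcome of Step 2 from $(x_k,B_k)$. Then $\kappa|\xi|^2\le f_Q(x)<f_Q(x_k)\le R_k^2$, so (5.2) applies. The convex weights which represent $\xi$ in terms of the $d+2$ vertices of $\Sigma_k$ and $\Sigma_{k+1}$ form a segment. By (5.2), the supports of its endpoints are exactly the vertex sets of these two simplices, and its other points have full support. Since $|B|\le d+1$, it follows that $B$ is $B_k$ or $B_{k+1}$.

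The decrease in cost excludes $B_k$. Strict convexity of $f_Q(\cdot)$ on $aff\ B_{k+1}$ gives $x=x_{k+1}$. The run is therefore unique. In particular it is the run given by exact minimization, and is monotone.

(b) The sets $B_k$ shrink to the origin, as in Theorem 4.2. Fix $k$ so that $B_k=\{w_0,\dots,w_d\}$, where $w_j=t_{i_j}$ last entered at iteration $i_j$ and $i_0<\dots<i_d<k$. For $1\le j\le d$ put

$$L_j(x)\triangleq\langle\nabla f_Q(x_{i_j}),x-x_{i_j}\rangle .$$

This function vanishes at $w_0,\dots,w_{j-1}$. Its only minimizer on $C$ is $w_j$, where it is negative. By convexity it is also negative on the compact set $Y\triangleq\{x\in C\mid f_Q(x)\le f_Q(x_k)\}$.

Let $z_0\triangleq w_0$ and $z_d\triangleq x_k$. For $0<j<d$, choose $z_j$ in the open segment from $z_{j-1}$ to $w_j$, so close to $z_{j-1}$ that $L_1,\dots,L_j$ are negative at $z_j$. Choose $\eta>0$ such that $L_i+\eta<0$ on $Y$ and at all $z_j$ with $j\ge i$. Consider the functions

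$$f_Q,\quad M_1(L_1+\eta),\ \dots,\ M_d(L_d+\eta).\tag{5.3}$$

Choose $M_d,\dots,M_1$ successively and large enough. Then $M_j(L_j+\eta)$ exceeds all the other functions by more than one at $z_{j-1}$, and $f_Q$ does so on $Y$.

Convolve the maximum function on $\mathbb R^{d+1}$ with an even smooth probability density supported in $[-\frac12,\frac12]^{d+1}$. Let $\tilde f$ be the result of applying this smoothed maximum to (5.3). Then $\tilde f$ is smooth and convex, and $\tilde f\ge f_Q$. It equals $f_Q$ near $Y$, and equals $M_j(L_j+\eta)$ near $z_{j-1}$.

Thus each $(z_j,\{w_0,\dots,w_j\})$ is a corral for $\tilde f$, with contact point $w_{j+1}$ if $j<d$. These corrals form $d$ iterations of exact minimization ending at $(x_k,B_k)$. Since $\tilde f\ge f_Q$, with equality near $Y$, the run then continues as in (a). ■

## 6. CONCLUSION

At a regular solution, a monotone implementation of the Higgins-Polak algorithm asymptotically needs $O((\log\kappa)^{n-2})$ iterations per halving of the error. This order is attained, and for $n=3$, the usual setting of the GJK algorithm, it is $\log\kappa$. We have not optimized the constants, which in our proof grow rapidly with $n$. The iteration from which (4.1) holds depends on the problem and on the run. The slow runs are specially constructed, and we do not know whether typical runs have a rate bounded independently of $\kappa$.

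## APPENDIX: A slow sequence of simplices

We prove Proposition 5.1 by constructing the simplices in reverse order. Constants depend only on $d$.

Call an affinely independent sequence $(v_0,\dots,v_d)$ in $\mathbb R^d$ a *tower* if each $v_i$, $i\ge1$, has the same distance $s_i$ from all its predecessors. Such configurations also underlie [15].

Let $o_i$ and $\rho_i$ be the circumcenter and circumradius of $v_0,\dots,v_i$ in their affine hull, with $o_0=v_0$ and $\rho_0=0$. The vector $v_i-o_{i-1}$ is orthogonal to $aff\{v_0,\dots,v_{i-1}\}$. Denote its length by $\tau_i$ and its direction by $\nu_i$. Then $\nu_1,\dots,\nu_d$ are orthonormal, and

$$v_i=o_{i-1}+\tau_i\nu_i=o_i+\rho_i\nu_i,\qquad\tau_i=\frac{s_i^2}{2\rho_i},\qquad\rho_{i-1}^2=s_i^2-\frac{s_i^4}{4\rho_i^2}.\tag{A.1}$$

Conversely, positive numbers $s_i,\rho_i$ satisfying the last relation determine a tower up to isometry. We record the position of the origin by $u_i\triangleq\langle-v_0,\nu_i\rangle$, and refer to $s_i,\rho_i,\tau_i,u_i$ as the data of *level* $i$.

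**Reversing an exchange.** For $1\le j\le d$, the operation Insert($j$) replaces a tower by a tower $(v_0,\dots,v_{j-1},w,v_j,\dots,v_{d-1})$ whose circumcenter is $v_d$. Its data are marked by primes. Levels below $j$ are unchanged, and

$$\rho_d'\triangleq s_d,\qquad\rho_i'^2\triangleq s_i^2-\frac{s_i^4}{4\rho_{i+1}'^2},\qquad s_{i+1}'\triangleq s_i\qquad(j\le i<d),\tag{A.2}$$

$$s_j'^2\triangleq2\rho_j'\Big(\rho_j'+\sqrt{\rho_j'^2-\rho_{j-1}^2}\Big).\tag{A.3}$$

Downward induction using (A.1) gives $\rho_i'>\rho_{i-1}$ for $j\le i\le d$. These numbers are therefore well defined, and they satisfy the last relation in (A.1). Deleting $w$ from the tower they determine and appending its circumcenter reproduces the original pairwise distances. An isometry thus places the new tower as required.

For $j\le i<d$ define $\varphi_i\in(0,\pi/2)$ by $\sin\varphi_i=\rho_i/\rho_{i+1}'=\tau_{i+1}'/\tau_i$, and put $\varphi_d\triangleq0$. For $j\le i\le d$ let $e_i$ be the direction of $o_i'-o_{i-1}$, which is nonzero because $\rho'_i>\rho_{i-1}$. Then $e_d=\nu_d$. Also $e_j=\nu_j'$, since (A.3) gives $\tau_j'>\rho_j'$.

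For $i<d$, both $o_i'$ and $o_{i-1}$ lie in the affine hull of the first $i+1$ new vertices, so $e_i\perp\nu_{i+1}'$. Expressing $v_i$ by (A.1) in both towers gives

$$\tau_i\nu_i=(o_i'-o_{i-1})+\tau_{i+1}'\nu_{i+1}',\qquad o_{i+1}'-o_i=\rho_i\nu_i-\rho_{i+1}'\nu_{i+1}'.$$

It follows that $|o_i'-o_{i-1}|=\tau_i\cos\varphi_i$, and that

$$\nu_i=\cos\varphi_i\,e_i+\sin\varphi_i\,\nu_{i+1}',\qquad e_{i+1}=\sin\varphi_i\,e_i-\cos\varphi_i\,\nu_{i+1}'.$$

With $q_i\triangleq\langle-v_0,e_i\rangle$ we obtain $q_d=u_d$, $u_j'=q_j$, and

$$q_i=u_i\cos\varphi_i+q_{i+1}\sin\varphi_i,\qquad u_{i+1}'=u_i\sin\varphi_i-q_{i+1}\cos\varphi_i.\tag{A.4}$$

**The schedule.** Let $\ell\triangleq\log(1/\sigma)$. For the current tower put $U_i\triangleq\sigma^{i-1}s_1$. Call level $i\ge2$ *high* if

$$y_i\triangleq u_{i-1}\rho_{i-1}/s_i<2(u_i+U_i).$$

Let Raise($d+1$) do nothing. For $2\le i\le d$ define the following.

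**Subprocedure Raise($i$)**

*Step 1:* Call Raise($i+1$).

*Step 2:* If level $i$ is high, return.

*Step 3:* Perform Insert($i$) and go to Step 1. ■

Start from a regular simplex with unit edges, placed so that $u_1=2/3$ and $u_i=U_i$ for $i\ge2$. Repeat the following *cycle*: call Raise(2), perform Insert(1), and interchange $v_0$ and $v_1$. The interchange replaces $u_1$ by $s_1-u_1$ and leaves all other data unchanged.

We claim that, for small $\sigma$, every tower satisfies

$$\sigma^{1/8}\le u_i/U_i\le\sigma^{-1/8}\qquad(1\le i\le d).\tag{A.5}$$

The proof is by induction on the number of insertions. Parts (a)-(c) below use (A.5) only for towers already constructed, and (c) establishes it for the next one. We write $a\approx b$ for $a=(1+O(\sigma))b$.

*(a) One insertion.* When Insert($j$) is performed, each level $i>j$ is as it was on the latest return from Raise($i$), and so is high. By (A.5), $\rho_{i-1}/s_i\le4\sigma^{3/4}$ and $u_i/u_{i-1}\le\sigma^{3/4}$ for these $i$. Since $s_i\le2\rho_i$, downward induction in (A.2) and (A.4) gives $\rho_i'\approx s_i$, $\cos\varphi_i\approx1$ and $q_i\approx u_i$ for $i\ge j$. Hence

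$$1.4\,s_j\le s_j'\le2s_j,\qquad u_j'\approx u_j,\tag{A.6}$$

$$s_i'\approx\rho_{i-1}',\qquad u_i'=y_i-u_i+O(\sigma^{7/8})U_i\qquad(i>j).\tag{A.7}$$

If $j=1$, then $s_1'\approx2s_1$.

*(b) One call of Raise($i$).* On entry, $\rho_{i-1}<s_i\le2\rho_{i-1}$, by (A.7) or by the choice of the first tower. Thus level $i$ is not high. During the call the lower levels are fixed, and level $i$ changes only through Insert($i$).

Before each Insert($i$) we have $s_i/\rho_{i-1}\le u_{i-1}/(2U_i)\le\sigma^{-9/8}/2$. On return, $s_i/\rho_{i-1}\ge\sigma^{-3/4}/4$. By (A.6), the call performs Insert($i$) $\Theta(\ell)$ times.

The last of these starts from a level which is not high, and at most doubles $s_i$. Therefore, on return,

$$(1-O(\sigma))(u_i+U_i)\le y_i<2(u_i+U_i).$$

By (A.7), every Insert($j$) with $j<i$ then gives

$$U_i/2\le u_i'\le u_i+3U_i,\tag{A.8}$$

where $U_i$ is evaluated before the insertion.

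*(c) One cycle.* By (b), a cycle contains $\Theta(\ell^{d-1})$ insertions. Only the last one changes $s_1$, and it nearly doubles it.

Let $i\ge2$. By (A.6) and (A.8), $u_i/U_i$ increases by at most $3$ in each insertion. At the end of the cycle the change in $s_1$ multiplies it by at most $0.6$. It is therefore always $O(\ell^{d-1})$. It is at least $1/4$ initially and after each Insert($j$) with $j<i$. Between such insertions it is multiplied by $O(\ell)$ factors $1+O(\sigma)$, so it stays above $1/5$.

Finally, Insert(1) and the interchange send $u_1/s_1=t$ first to approximately $t/2$ and then to $1-(1+O(\sigma))t/2$. Thus $t\in[1/2,4/5]$ at the start of every cycle. For small $\sigma$ these bounds imply (A.5), and the induction is complete.

**Sizes.** By (b) and (A.7), $s_i\le\sigma^{-9/8}\rho_{i-1}$ at all times for $i\ge2$. Whenever $\rho_i$ changes, $\rho_i'\le s_i$. Since $s_1$ never decreases, induction on $i$ gives

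$$s_1/2\le s_i,\rho_i\le\sigma^{-2(i-1)}s_1 .$$

By (A.1) and (A.5), the ratios of $s_i,\rho_i,\tau_i,u_i$ to $s_1$ all lie between two fixed powers of $\sigma$.

**Position of the origin.** Put $m_i\triangleq1-\rho_i/\tau_i\le1/2$ for $i\ge1$, and $m_0\triangleq1$. By (A.1), $o_i=(1-m_i)o_{i-1}+m_iv_i$. Let $\lambda_i$ be the barycentric coordinates of the origin. The inner product $\langle v_l-v_0,\nu_i\rangle$ equals $0$, $\tau_i$ or $m_i\tau_i$ according as $l<i$, $l=i$ or $l>i$. Therefore

$$\lambda_i=u_i/\tau_i-m_i\sum_{l>i}\lambda_l\qquad(1\le i\le d).\tag{A.9}$$

In the first tower this gives $\lambda_i\approx u_i/\tau_i$ for $i\ge1$, and $\lambda_0\approx1/3$.

Consider Insert($j$). In the new tower, the circumcenter $v_d$ has barycentric coordinates $\mu_i=m_i'\prod_{l>i}(1-m_l')$. Thus $\lambda_i'$ is the former coordinate of the same vertex (zero for $w$) plus $\lambda_d\mu_i$. Assume that the former coordinates are positive, and examine $i=d,\dots,0$ in turn.

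If $m_i'<0$, then (A.9) and the positivity of the coordinates already examined give $\lambda_i'\ge u_i'/\tau_i'$. If $m_i'\ge0$ and $i\ne j$, the coordinate of the vertex has not decreased. For $i=j$ we have $m_j'=\tau_j\cos\varphi_j/\tau_j'>0$, and so $\lambda_j'\ge2^{-d}m_j'u_d/\tau_d$.

Each new coordinate is therefore at least a former coordinate, or at least a fixed power of $\sigma$. By induction, all coordinates in all towers are at least a fixed power of $\sigma$.

A tower has volume $\tau_1\cdots\tau_d/d!$ and diameter at most $2\rho_d$. Each of its altitudes is consequently at least $s_1$ times a fixed power of $\sigma$. The distance from the origin to a facet is the altitude multiplied by the corresponding $\lambda_i$. Hence, for a suitable $D$, the simplex contains the ball of radius $\sigma^Ds_1$ about the origin, and $\rho_d\le\sigma^{-D}s_1$.

**Passage to an infinite sequence.** List the towers of the first $M$ cycles in reverse order. Scale them so that the first has $s_1=1$, and let $r_k$ be the value of $s_1$ in the $k$-th. This value changes once per cycle, by a factor in $[1/2,1]$. After enlarging $D$, the finite sequence satisfies (i)-(iii) of Proposition 5.1, uniformly in $M$.

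Let $M\to\infty$. For each fixed $k$, (ii) and (iii) keep the simplices bounded and uniformly nondegenerate. A diagonal subsequence therefore makes their vertices, their circumcenters and the $r_k$ converge, with a fixed pattern of exchanges. The limit satisfies (i)-(iii). ■

## REFERENCES

[1] Higgins, J. E. and Polak, E., "Minimizing Pseudo-Convex Functions on Convex Compact Sets," Memo No. UCB/ERL M88/22, University of California, Berkeley (1988).

[2] Frank, M. and Wolfe, P., "An Algorithm for Quadratic Programming," *Naval Research Logistics Quarterly* 3 pp. 95-110 (1956).

[3] von Hohenbalken, B., "A Finite Algorithm to Maximize Certain Pseudoconcave Functions on Polytopes," *Mathematical Programming* 9 pp. 189-206 (1975).

[4] Wolfe, P., "Finding the Nearest Point in a Polytope," *Mathematical Programming* 11 pp. 128-149 (1976).

[5] Gilbert, E. G., Johnson, D. W. and Keerthi, S. S., "A Fast Procedure for Computing the Distance Between Complex Objects in Three-Dimensional Space," *IEEE J. Robotics and Automation* 4(2) pp. 193-203 (1988).

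[6] Levitin, E. S. and Polyak, B. T., "Constrained Minimization Methods," *USSR Comput. Math. and Math. Phys.* 6(5) pp. 1-50 (1966).

[7] Chakrabarty, D., Jain, P. and Kothari, P., "Provable Submodular Minimization Using Wolfe's Algorithm," arXiv:1411.0095.

[8] Lacoste-Julien, S. and Jaggi, M., "On the Global Linear Convergence of Frank-Wolfe Optimization Variants," arXiv:1511.05932.

[9] De Loera, J., Haddock, J. and Rademacher, L., "The Minimum Euclidean-Norm Point on a Convex Polytope: Wolfe's Combinatorial Algorithm is Exponential," arXiv:1710.02608.

[10] Garber, D. and Hazan, E., "Faster Rates for the Frank-Wolfe Method over Strongly-Convex Sets," *Proc. ICML* (2015).

[11] Halbey, J., Deza, D., Zimmer, M., Roux, C., Stellato, B. and Pokutta, S., "Lower Bounds for Frank-Wolfe on Strongly Convex Sets," arXiv:2602.04378.

[12] Pokutta, S., "The Optimal $T^{-4}$ Rate for Linear-Oracle Optimization over Strongly Convex Sets," arXiv:2612.16902.

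[13] Halbey, J., Welzel, K. and Pokutta, S., "Logarithmic Oracle Complexity for Convex Minimization with Linear Oracles," arXiv:2612.41315.

[14] Edelsbrunner, H. and Seidel, R., "Voronoi Diagrams and Arrangements," *Discrete and Computational Geometry* 1 pp. 25-44 (1986).

[15] Kanda, S. and Koizumi, J., "On Iterated Circumcenter Sequences," arXiv:2407.19767.
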